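# Comparison of stratified sampling with all schemes that dominate independent sampling in global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kondratovich and Zhigljavsky proved that the record value of a proper stratified sample of $N$ points stochastically dominates that of an independent sample, for every objective function. We bound how much any scheme with this property can gain, whatever the dependence between its points. The gain is measured at a given level and averaged over a prior on objective functions. We assume that the set above the level has measure $O(1/N)$ and contains any given point with probability $O(1/N)$. The best gain then lies between $cJ-1/N$ and $C(J+1/N)^{1/2-\varepsilon}$, where $J$ is an explicit overlap of two such sets. The lower bound is attained with Borel strata. Thus stratification is optimal among all dominating schemes up to essentially a square, and an example shows that some loss in the exponent is unavoidable. For a quadratic peak placed uniformly in the $d$-dimensional cube, we find the exact exponential order in $d$ of the best asymptotic improvement from proper stratification. This corrects an earlier formula.

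## 1 Introduction

Let $\mathcal X\subset\mathbf R^d$ be compact, let $P$ be a non-atomic Borel probability measure on $\mathcal X$, let $N\ge2$, and put $\mu=NP$. A *procedure* $\Pi$ is a random vector $\Xi=(x_1,\dots,x_N)\in\mathcal X^N$ with an arbitrary distribution $Q$ that does not depend on the objective function $f$. Its record value is $M[f,\Xi]=\max_i f(x_i)$, with c.d.f. $F_{f,\Pi}$. Independent sampling from $P$ is denoted by $\Pi_1$.

We call $\Pi$ *proper* if the expected number of its points in every Borel set $A$ is $\mu(A)$. A *stratified* procedure partitions $\mathcal X$ into Borel sets $\mathcal X_i$, not necessarily connected, and draws $l_i$ points from $P(\cdot\mid\mathcal X_i)$, all independently. It is proper when $l_i=\mu(\mathcal X_i)$ for all $i$, and *maximally stratified* when $l_i=\mu(\mathcal X_i)=1$.

We call $\Pi$ *dominating* if $F_{f,\Pi}\le F_{f,\Pi_1}$ for all $f\in C^\infty$; strict inequality is not required. Every closed set is the zero set of a nonnegative smooth function, and finite Borel measures are regular. Domination is therefore equivalent to

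$$Q(A^N)\le P(A)^N\quad\text{for all Borel }A\subset\mathcal X. \tag{1}$$

The main theorem of [1] says that a stratified procedure is dominating exactly when it is proper. Its corollary says that refining a proper stratification improves it, so that maximal stratification is best; see also [2]. In [3] the comparison is extended to censored observations. These results compare stratified procedures with one another. Other procedures, such as determinantal ones [4], also satisfy (1), and the related sub-Poisson processes are studied in [5]. Repulsion of determinantal processes in high dimension is analysed in [6], and [7] finds that low-discrepancy points improve little on random ones in high-dimensional search. To our knowledge, no quantitative bound on the gain of a general dominating procedure in terms of the gain from stratification has been given.

Section 2 gives such a bound, for the gain averaged over a prior satisfying condition (2) below. Section 3 applies it to the moment criteria of [1] and shows that the asymptotic formula stated there fails in high dimension.

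The upper bound uses several known ideas. Predicting a set from a small subsample comes from the container method [8, 9]; see [10] for a related entropy method. Replacing points by a density is in the spirit of [11]. The Gaussian perturbation comes from margin bounds in learning theory [12], and the final extrapolation resembles [13].

## 2 Stochastic dominance and the gain in the record value

Let $f=f_\omega$ be a jointly measurable random function, with $\omega$ drawn from a prior $R$ on a space $\Omega$, independently of $\Xi$. Fix a level $y$ and put $B=\{x:f(x)>y\}$. The *gain* of $\Pi$ is

$$g(\Pi)=\mathbf E_R\left[F_{f,\Pi_1}(y)-F_{f,\Pi}(y)\right].$$

We assume that, for an integer $\Lambda\ge1$,

$$P(B)\le\Lambda/N\ \text{ almost surely},\qquad R(x\in B)\le\Lambda/N\ \text{ for all }x\in\mathcal X. \tag{2}$$

The first condition selects the relevant levels, since independent sampling misses a larger set with probability below $e^{-\Lambda}$. The second says that the location of $B$ is not known in advance. With $B'$ an independent copy of $B$, define

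$$J=N^3\,\mathbf E\,P(B\cap B')^2 .$$

Condition (2) gives $J\le\Lambda^3$.

**Theorem 1.** *Assume (2).*

*(i) Every proper stratified procedure is dominating, and some maximally stratified procedure satisfies*

$$g(\Pi)\ge\frac{e^{-\Lambda}}{24\Lambda^3}\,J-\frac1N. \tag{3}$$

*(ii) Every dominating procedure is proper. For each $\varepsilon\in(0,1/2)$ there is a constant $C$, depending only on $\varepsilon$, such that every dominating procedure satisfies*

$$g(\Pi)\le C^\Lambda\,(J+1/N)^{1/2-\varepsilon}. \tag{4}$$

For stratified procedures, the first assertions of (i) and (ii) are the theorem of [1].

**Proof.** *Step 1: products.* Let $b_1,\dots,b_N\in[0,1]$, $\lambda=\sum b_i$ and $s=\sum b_i^2$. Then

$$0\le(1-\lambda/N)^N-\prod_i(1-b_i)\le\frac s2,\qquad (1-\lambda/N)^N-\prod_i(1-b_i)\ge\frac{e^{-\Lambda}}{3\Lambda}s-\frac1N\ \ \text{ if }\lambda\le\Lambda. \tag{5}$$

The first inequality is the arithmetic–geometric mean inequality. The second follows from $e^{-\lambda}-\prod(1-b_i)\le\sum(e^{-b_i}-1+b_i)$. For the third, combine

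$$\prod(1-b_i)\le e^{-\lambda-s/2},\qquad 1-e^{-s/2}\ge \frac{s}{3\Lambda},\qquad e^{-\lambda}-(1-\lambda/N)^N\le\frac{\lambda^2e^{-\lambda}}N\le\frac1N,$$

where the middle bound uses $s\le\Lambda$.

*Step 2: proof of (i).* A proper stratified procedure misses $B$ with probability $\prod(1-b_i)$, where each number $P(B\mid\mathcal X_j)$ occurs $l_j$ times and $\sum b_i=\mu(B)$. So it is dominating by (5).

If $N<2\Lambda$, the right side of (3) is negative. Otherwise take $n=\lfloor N/(4\Lambda)\rfloor+1$ independent copies $B_1,\dots,B_n$ of $B$, and put $C_j=B_j\setminus\bigcup_{i<j}B_i$. By (2), two given points both avoid $\bigcup_{i<j}B_i$ with probability at least $1/2$. Hence

$$\mathbf E\sum_j\mu(B\cap C_j)^2\ge\frac n2\,\mathbf E\,\mu(B\cap B')^2\ge\frac J{8\Lambda}.$$

Fix a realization of the $C_j$ for which this bound holds on averaging over $B$ alone. Cut each $C_j$ into $\Lambda$ pieces of $\mu$-measure at most 1. There are $n\Lambda\le N$ pieces, and they can be enlarged and completed to a partition into $N$ sets of $\mu$-measure 1. For this partition, Cauchy–Schwarz gives $\mathbf Es\ge J/(8\Lambda^2)$. Now (5) gives (3).

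*Step 3: consequences of domination.* From now on $\Pi$ is dominating. For every bounded Borel $\phi\ge-1$,

$$\mathbf E\prod_i(1+\phi(x_i))\le\Big(1+\int\phi\,dP\Big)^N\le\exp\int\phi\,d\mu. \tag{6}$$

We use a thinning argument, as in [5]. By homogeneity and approximation, assume that $1+\phi$ is simple, with values in $[0,1]$. Partition $\mathcal X$ into cells of small measure on which it is constant. Form $A$ by keeping the cells independently, with probabilities given by $1+\phi$. A fixed $\Xi$ lies in $A^N$ with probability at least $\prod(1+\phi(x_i))$. Also $P(A)\to1+\int\phi\,dP$ in probability as the cell measures tend to zero. Averaging (1) proves (6).

Take $\phi=z1_A$ in (6) and differentiate at $z=0$, where equality holds. This shows that $\Pi$ is proper.

Next take $\phi=\sum_{j=1}^k1_{A_j}/\mu(A_j)$ and expand the product. The expected number of tuples of distinct indices with $x_{i_j}\in A_j$ for all $j$ is then at most $e^k\prod\mu(A_j)$. For null sets $A_j$ this follows from properness. The bound extends from rectangles to Borel sets, so for all $\Phi\ge0$,

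$$\mathbf E\sum_{i_1,\dots,i_k\text{ distinct}}\Phi(x_{i_1},\dots,x_{i_k})\le e^k\int\Phi\,d\mu^{\otimes k}. \tag{7}$$

*Step 4: reduction.* Put $\nu=NR$ and $\kappa_x(\omega)=1\{x\in B_\omega\}$. Define

$$K\rho=\int\kappa_x\,\rho(x)\,\mu(dx),\qquad K^*v(x)=\int\kappa_xv\,d\nu,\qquad W(x,x')=\int\kappa_x\kappa_{x'}\,d\nu,$$

and $w(x)^2=\int W(x,x')^2\mu(dx')$. Then $K1\le\Lambda$, $K^*1\le\Lambda$ and $\int w^2d\mu=NJ$. By the Schur test, $K:L^2(\mu)\to L^2(\nu)$ has norm at most $\Lambda$. Below, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$. Set

$$D(z)=\int\Big[e^{-zK1}-\mathbf E\prod_i(1-z\kappa_{x_i})\Big]dR .$$

Then $g(\Pi)\le D(1)\le1$.

Replace $\kappa$ by its conditional expectations with respect to products of finite partitions of $\Omega$ and $\mathcal X$, and replace sample points by their cells. This preserves the bounds on $K1$ and $K^*1$, properness, (6) and (7). Along a suitable sequence the kernels converge in $L^1$. Hence $J$ converges, and so does $D(1)$, by properness. We may therefore assume that $\mathcal X$ and $\Omega$ are finite, that their points have positive mass, and that $0\le\kappa\le1$.

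Let $\delta=J+1/N$ and $0<\varepsilon<1/12$. It suffices to prove $D(1)\le C^\Lambda\delta^{1/2-6\varepsilon}$. Put

$$\eta=\delta^\varepsilon,\qquad t_0=\varepsilon/12.$$

We may assume $\delta\le C_0^{-\Lambda}$ for a large $C_0=C_0(\varepsilon)$, since otherwise the claim is trivial. Thus $\eta$ is as small as we wish in terms of $\varepsilon$, $\Lambda\le\log(1/\eta)$, and $N\ge1/\delta$ is large. Steps 5–8 prove that

$$D(t)\le5\,\delta^{1/2-5\varepsilon}\qquad(0<t\le t_0). \tag{8}$$

The idea is that a larger value would allow a few sample points to predict the positions of many others, contradicting (7).

*Step 5: an extremal part of the sample.* Fix $t\in(0,t_0]$ and put $\pi=K^*e^{-tK1}$. For $S\subset[N]=\{1,\dots,N\}$ and a function $\rho\ge0$ on $\mathcal X$, let $u_S=\prod_{i\in S}(1-t\kappa_{x_i})$ and

$$G(S,\rho)=\int\big(e^{-tK1}-u_Se^{-K\rho}\big)d\nu+\langle\pi,t-\rho\rangle-t\sum_{i\in S}\pi(x_i).$$

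Properness gives $\mathbf EG([N],0)=ND(t)$. The concave function $G(\emptyset,\cdot)$ has value zero and gradient zero at $\rho\equiv t$, so it is nonpositive. For $i\in S$,

$$G(S,\rho)-G(S\setminus i,\rho)=t\,\big[K^*(u_{S\setminus i}e^{-K\rho})-\pi\big](x_i)\le\Lambda. \tag{9}$$

Consequently $G(S,\rho)\le\Lambda|S|$.

Let $\xi=\sum_{i=1}^N\kappa_{x_i}$ and

$$Z=\delta+\frac1N\Big[\sum_iw(x_i)^2+\sum_{i\ne j}W(x_i,x_j)^2+\int\xi^2\,1\{\xi>\eta^{-1/2}\}\,d\nu\Big].$$

By (6), $\mathbf Ee^{\xi(\omega)}\le e^{2\Lambda}\le\eta^{-2}$. So the last integral has expectation at most $3N\eta^{-2}\exp(-\eta^{-1/2}/2)\le N\delta$. With properness and (7), this gives $\mathbf EZ\le11\delta$.

Fix a realization of $\Xi$ for which

$$G([N],0)\ge\eta^{-5}N\sqrt Z. \tag{10}$$

Choose a nonempty $S$ and $\rho\ge0$ maximizing

$$G(S,\rho)\,|S|^{-\varepsilon}\exp\big(-\eta\|\rho\|/\sqrt N\big).$$

The maximum exists because $G$ is continuous and bounded above. Write $m=|S|$, $G=G(S,\rho)$, $h=G/m$ and $r=\lfloor\|\rho\|\rfloor+1$. Comparison with $([N],0)$ gives

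$$m/\eta\ \ge\ G\ \ge\ \eta^{-5}N\sqrt Z\,(m/N)^\varepsilon\exp\big(\eta\|\rho\|/\sqrt N\big).$$

Since $Z\ge\delta$, it follows in turn that

$$m\ge\delta^{2/3}N\ge N^{1/3},\qquad r\le\eta^{-2}\sqrt N\le N,\qquad \sqrt{NZ}\le\eta^4G/\sqrt N\le\eta^4h\sqrt m. \tag{11}$$

Maximality gives $G(S\setminus i,\rho)\le(1-1/m)^\varepsilon G\le G-\varepsilon h$. By (9) and $t\le\varepsilon$,

$$\psi^i:=\big[K^*(u_{S\setminus i}e^{-K\rho})-\pi\big](x_i)\ge h\qquad(i\in S). \tag{12}$$

The gradient of $G(S,\cdot)$ at $\rho$ is $\psi=K^*(u_Se^{-K\rho})-\pi$. Move $\rho$ towards any $\sigma\ge0$ and use convexity of the norm. Maximality gives

$$\langle\psi,\sigma-\rho\rangle\le\frac{\eta G}{\sqrt N}\big(\|\sigma\|-\|\rho\|\big). \tag{13}$$

With $\sigma=\rho+\psi_+$ this yields $\|\psi_+\|\le\eta h\sqrt m$.

*Step 6: subsampling and linearization.* For $T\subset S$ put $v_T=\prod_{j\in T}(1-\kappa_{x_j})$ and $\psi_T=K^*(v_Te^{-K\rho})-\pi$. Let $T$ contain each element of $S$ independently with probability $t$. Then $\psi_T$ has mean $\psi$, and $\psi_{T\setminus i}(x_i)$ has mean $\psi^i$. Changing the membership of $j$ changes $\psi_T(x)$ by at most $W(x,x_j)$. By the Efron–Stein inequality, the mean of

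$$\|\psi_T-\psi\|^2+\sum_{i\in S}\big(\psi_{T\setminus i}(x_i)-\psi^i\big)^2$$

is at most $NZ$. By Markov's inequality we can fix $T$ with $|T|\le3tm$ and

$$\|\psi_T-\psi\|^2+\sum_{i\in S\setminus T}\big(\psi_T(x_i)-\psi^i\big)^2\le3NZ\le3\eta^8h^2m. \tag{14}$$

Let $\rho'$ maximize the concave function

$$H(\sigma)=-\int v_Te^{-K\sigma}d\nu-\langle\pi,\sigma\rangle$$

on $\{\sigma\ge0:\|\sigma\|\le r\}$. Ties are broken by a fixed rule, so $\rho'$ depends only on $r$ and the multiset $\{x_j:j\in T\}$. Put $v'=v_Te^{-K\rho'}$ and define, for all $\sigma\in L^2(\mu)$,

$$a_\sigma=K^*\big[v'\,(1-K(\sigma-\rho'))\big]-\pi .$$

Then $\psi_T-a_\rho=K^*\Delta$, where

$$\Delta=v_Te^{-K\rho}-v'\,(1-K(\rho-\rho')),\qquad 0\le\Delta\le1+K\rho.$$

We have $\int\Delta\,d\nu=H(\rho')-H(\rho)+\langle\nabla H(\rho'),\rho-\rho'\rangle$, and the last term is nonpositive by the choice of $\rho'$. Also $\nabla H(\rho)=\psi_T$ and $\|\rho'\|\le\|\rho\|+1$. Concavity, (13), (14) and (11) therefore give

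$$\int\Delta\,d\nu\le\langle\psi_T,\rho'-\rho\rangle\le\frac{\eta G}{\sqrt N}+2r\sqrt{3NZ}\le2\eta G.$$

Now split $\Omega$ according to whether $\xi\le\eta^{-1/2}$, and use Cauchy–Schwarz where it is not. We obtain

$$\sum_iK^*\Delta(x_i)=\int\xi\Delta\,d\nu\le2\eta^{1/2}G+\sqrt{NZ}\,(\sqrt N+\Lambda r)\le3\eta^{1/2}hm. \tag{15}$$

*Step 7: removing the dependence on $\rho$.* Let $\gamma_\rho$ be the Gaussian measure on the Euclidean space $L^2(\mu)$ with mean $\rho$ and covariance $(r^2/m)I$. The affine function $\sigma\mapsto a_\sigma(x)$ has gradient $x'\mapsto-\int\kappa_x\kappa_{x'}v'\,d\nu$, whose norm is at most $w(x)$. Hence, with $\gamma_\rho$-probability at least $1/2$,

$$\|a_\sigma-a_\rho\|^2+\sum_i(a_\sigma-a_\rho)(x_i)^2\le\frac{2r^2}m\,NZ\le2\eta^4h^2m. \tag{16}$$

For such $\sigma$, the inequality $a_\rho\le\psi_T$ gives

$$\|(a_\sigma)_+\|\le\|\psi_+\|+\|\psi_T-\psi\|+\|a_\sigma-a_\rho\|\le2\eta h\sqrt m.$$

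Therefore $\mu\{a_\sigma\ge h/2\}\le\eta m$. On the other hand, for $i\in S\setminus T$,

$$a_\sigma(x_i)=\psi^i+\big(\psi_T(x_i)-\psi^i\big)-K^*\Delta(x_i)+(a_\sigma-a_\rho)(x_i).$$

By (14)–(16), at most $(108\eta^8+18\eta^{1/2}+72\eta^4)m\le m/4$ indices have one of the last three terms larger than $h/6$ in absolute value. Also $|T|\le m/4$. By (12), at least $m/2$ indices $i\notin T$ satisfy $a_\sigma(x_i)\ge h/2$.

Let $A$ be the largest set of the form $\{a_\sigma\ge c\}$, $c\in\mathbf R$, with $\mu(A)\le\eta m$. This set is determined by $m$, $r$, $\sigma$ and the points indexed by $T$, and it is defined for every $T\subset[N]$. Put

$$E_T=\{\sigma:\ x_i\in A\text{ for at least }m/2\text{ indices }i\notin T\}.$$

We have shown that $\gamma_\rho(E_T)\ge1/2$. The density $d\gamma_\rho/d\gamma_0$ has second moment $\exp(m\|\rho\|^2/r^2)\le e^m$ under $\gamma_0$. Cauchy–Schwarz then gives $\gamma_0(E_T)\ge e^{-m}/4$.

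*Step 8: counting.* By Step 7, (10) implies that

$$Y_{m,r}:=\sum_{T\subset[N],\ |T|\le3tm}\gamma_0(E_T)\ge e^{-m}/4$$

for some integers $m\in[\delta^{2/3}N,N]$ and $r\in[1,N]$. Fix such $m,r$ and put $q=\lceil m/2\rceil$. Apply (7) to the $k$ points indexed by $T$ and $q$ further points lying in $A$. This gives

$$\mathbf EY_{m,r}\le\sum_{k\le3tm}\frac{(eN)^k}{k!}\,\frac{(e\eta m)^q}{q!}\le(N/m)^{3tm}\,e^{em}\,(2e^2\eta)^{m/2}.$$

Since $(N/m)^{3t}\le\delta^{-\varepsilon/4}=\eta^{-1/4}$ and $\eta$ is small, the right side is at most $e^{-2m}/4$. Markov's inequality and a union bound show that (10) has probability at most $N^2\exp(-N^{1/3})$. As $G([N],0)\le\Lambda N$ always holds,

$$D(t)\le\eta^{-5}\,\mathbf E\sqrt Z+\Lambda N^2\exp(-N^{1/3})\le5\,\delta^{1/2-5\varepsilon}.$$

This proves (8).

*Step 9: extrapolation to $t=1$.* The function $D$ is entire. By (6), $D\ge0$ on $[0,1]$ and $|D(z)|\le2e^{\Lambda|z|}$. Put $L=(4/t_0)^{1/\varepsilon}$, and let $n$ be the least integer with $L^{-n}\le\delta$. By Cauchy's estimates on $|z|=L$, the Taylor polynomial $D_n$ of degree $n$ satisfies $|D-D_n|\le2e^{\Lambda L}\delta$ on $[0,1]$. The extremal property of Chebyshev polynomials and (8) give

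$$|D_n(1)|\le(4/t_0)^n\max_{[0,t_0]}|D_n|\le(L/\delta)^\varepsilon\big(5\delta^{1/2-5\varepsilon}+2e^{\Lambda L}\delta\big).$$

Hence $D(1)\le C^\Lambda\delta^{1/2-6\varepsilon}$, which proves (4). ∎

Let $g_{\rm str}$ and $g_{\rm dom}$ be the suprema of the gain over maximally stratified and over all dominating procedures. Combining (3) and (4) extends the optimality statement of [1], up to a power, to the whole dominating class.

**Corollary.** *Under (2), for every $\varepsilon\in(0,1/2)$ there is a constant $C$, depending only on $\varepsilon$, such that*

$$g_{\rm str}\le g_{\rm dom}\le C^\Lambda\,(g_{\rm str}+1/N)^{1/2-\varepsilon}.$$

*In particular, along any sequence of problems with $N\to\infty$ and $\Lambda$ fixed, the statements $g_{\rm dom}\to0$, $g_{\rm str}\to0$ and $J\to0$ are equivalent.*

The following examples, all with $\Lambda=1$, show how far these results can be improved.

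**Example 1.** *The exponent $1/2$ in (4) cannot be increased.* Fix a maximal stratification. Let $B$ be a uniformly chosen stratum with probability $p$, and empty otherwise. Then $J=p^2$, while this stratification gains $p(1-1/N)^N\ge p/4$. Take $p=N^{-1/2}$.

**Example 2.** *Domination cannot be replaced by properness in (4).* Let $N=n^d$ with $n\ge2$, and let $B$ be a uniform translate, modulo 1, of $[0,1/n)^d$. Then $J=(2/3)^d$. The randomly shifted grid of mesh $1/n$ is proper and always meets $B$, so it gains at least $1/4$.

**Example 3.** *A dominating procedure can beat every proper stratified one by a power of $N$.* Let $P$ be uniform on $[0,1]^d$, where $d=10^4k$ and $k$ is large. Put $N=\binom dk$, $n=\lceil\log_2N\rceil\le15k$ and $p=n/d\le0.0015$. Define $B$ by confining $n$ randomly chosen coordinates to randomly chosen halves of $[0,1]$.

Let $\chi_U(x)=\prod_{i\in U}\operatorname{sign}(x^{(i)}-1/2)$ and $\hat\phi(U)=\int\phi\chi_U\,dP$. Expanding $1_B$ in these functions gives

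$$\mathbf E\Big(\int_B\phi\,dP\Big)^2=4^{-n}\sum_U\theta_{|U|}\,\hat\phi(U)^2,\qquad\theta_j=\binom nj\Big/\binom dj .$$

Here $\theta_j\le p^j$ for all $j$, and $\theta_j\ge(p/2)^j$ for $j\le n/2$. Bonami's inequality [14] states that $\sum_Up^{|U|}\hat\phi(U)^2\le\|\phi\|_{L^{1+p}(P)}^2$. Applied to the strata of a proper stratified procedure, it gives, in the notation of (5),

$$\mathbf Es\le\sum_il_i^{-1}(l_i/N)^{2/(1+p)}\le N^{-1+2p}.$$

So every such procedure gains at most $N^{-0.997}$.

Now take the determinantal procedure with density $\det[\chi_U(x_i)]^2/N!$, where $U$ runs over the $k$-element sets. By Andréief's identity (see [4]), it misses a Borel set $B$ with probability $\prod(1-b_i)$. Here $b_i\in[0,1]$ are the eigenvalues of the matrix $(\int_B\chi_U\chi_V\,dP)$, whose trace is $\mu(B)$. It is therefore dominating, by (5). For our random $B$,

$$\mathbf Es=4^{-n}N\sum_j\binom kj\binom{d-k}j\theta_{2j}.$$

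For $j=\lfloor n/500\rfloor$, the summand is at least $\big(p\sqrt{k(d-k)}/(2j)\big)^{2j}\ge4^j\ge N^{0.004}/4$. By (5), the gain is at least $cN^{-0.996}$.

Thus the exponent in the Corollary cannot be replaced by $0.999$. We do not know its best value, which lies in $[1/2,\,0.999]$.

## 3 Asymptotic criteria in high dimension

We now consider the model of [1, Section 3] with a uniformly distributed shift. Let $\mathcal X$ have positive volume $|\mathcal X|$, and let $P$ be normalized Lebesgue measure. Let $f(x)=\varphi(x-x_*)$, where $\varphi$ is a Borel function on $\mathbf R^d$ and $x_*$ has distribution $P$. For a level $y$, put $B_0=\{\varphi>y\}$ and $\lambda=N|B_0|/|\mathcal X|$. Set

$$\beta=\frac4{3\sqrt3}=0.7698\ldots$$

For $k>0$, let $\Psi(\Pi)=\mathbf E(\sup_{\mathcal X}f-M[f,\Xi])^k$, averaged also over $x_*$. The *asymptotic improvement* of a sequence of procedures $\Pi^{(N)}$ is

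$$I=\limsup_{N\to\infty}\Big(1-\Psi(\Pi^{(N)})\big/\Psi(\Pi_1^{(N)})\Big).$$

**Theorem 2.** *(i) For every $\varphi$, $N$ and $y$ with $\lambda<\infty$, a proper stratified procedure gains at most $\frac12\lambda^{3/2}\beta^d$. A dominating procedure gains at most $C^{\lambda+1}(\beta^d+1/N)^{1/2-\varepsilon}$, where $C$ depends only on $\varepsilon\in(0,1/2)$.*

*(ii) Let $\mathcal X=[0,1]^d$ and let $\varphi$ be a negative definite quadratic form. Every sequence of dominating procedures has $I\le C\,4^{k/d}e^{-cd}$, with absolute constants $C,c>0$. For fixed $k$, the supremum of $I$ over sequences of proper stratified procedures is $\beta^{d+o(d)}$ as $d\to\infty$.*

**Proof.** (i) Rescale so that $|\mathcal X|=N$. The sharp Young inequality [15] states that $\|u*v\|_2^2\le\beta^d\|u\|_{4/3}^2\|v\|_{4/3}^2$ on $\mathbf R^d$. Hence, for Borel sets $A$ and $A'$,

$$\int|A\cap(A'+z)|^2dz\le\beta^d\,|A|^{3/2}|A'|^{3/2}.$$

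The density of $x_*$ is at most $1/N$, so $J\le\beta^d\lambda^3$. Condition (2) holds with $\Lambda=\lfloor\lambda\rfloor+1$, and (4) gives the second bound. For a proper stratified procedure,

$$\mathbf Es=\sum_il_i^{-1}\,\mathbf E|B\cap\mathcal X_i|^2\le\beta^d\lambda^{3/2}N^{-1}\sum_il_i^{1/2}\le\beta^d\lambda^{3/2},$$

and (5) gives the first bound.

(ii) Here $\lambda=Nv(-y)^{d/2}$ for a constant $v>0$. With $a=2k/d$,

$$(Nv)^a\,\Psi(\Pi)=\int_0^\infty\mathbf E_RF_{f,\Pi}(y)\,d(\lambda^a).$$

For fixed $\lambda$ and interior $x_*$, we have $F_{f,\Pi_1}(y)\to e^{-\lambda}$. Also $F_{f,\Pi_1}(y)\le e^{-c'\lambda}$, with $c'>0$ independent of $N$ and $x_*$. Indeed, either $B=\mathcal X$ or $|B|\ge c'|B_0|$, since $B$ contains the part of the cube within a distance proportional to $\sqrt{-y}$ of $x_*$. Thus $(Nv)^a\Psi(\Pi_1)\to\Gamma(1+a)$. If $g_N(\lambda)$ denotes the gain of a dominating sequence, Fatou's lemma gives

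$$I\le\frac1{\Gamma(1+a)}\int_0^\infty\limsup_Ng_N(\lambda)\,d(\lambda^a).$$

The integrand is at most $e^{-\lambda}$. By (i) with $\varepsilon=1/4$, it is also at most $C^{\lambda+1}\beta^{d/4}$. A weighted geometric mean of these bounds is at most $C'e^{-\lambda/2}e^{-cd}$. Integration gives the first assertion.

For proper stratified procedures, use the bound $\frac12\lambda^{3/2}\beta^d$ when $\lambda\le d$, and $e^{-\lambda}$ when $\lambda>d$. Since $e^{-1/2}<\beta$, this gives $I\le\beta^{d+o(d)}$.

For the reverse inequality, consider the level $\lambda=1$. By affine invariance and Fatou's lemma,

$$\liminf_NJ\ge\int|U\cap(U+z)|^2dz,$$

where $U$ is the ball of volume 1. Let $r$ be its radius. For $\|z\|\le2r/\sqrt3$, the intersection contains a double cone with base radius $r\sqrt{2/3}$ and with each height equal to $r(1-1/\sqrt3)$. The volume of this double cone is at least $0.42\,d^{-1}(2/3)^{d/2}$. These $z$ fill a volume $(2/\sqrt3)^d$, so $\liminf_NJ\ge\beta^d/(6d^2)$.

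The partition in Step 2 of Theorem 1 has $\mathbf Es\ge J/8$ at $\lambda=1$, and $s$ increases with $\lambda$. By (5), its gain is at least $e^{-2}J/48-1/N$ for every $\lambda\in[1,2]$. Its gain is nonnegative at all other levels. Therefore

$$I\ge c\,\beta^dd^{-2}\,\frac{2^a-1}{\Gamma(1+a)}=\beta^{d+o(d)}.\qquad∎$$

**Remark.** Theorem 2 of [1] concerns $l$ points in each of $N/l$ equal strata. For a quadratic peak, it asserts that the ratio of the $k$-th moments tends, for almost every $x_*$, to

$$\frac{l^a\,\Gamma(l+1)}{\Gamma(l+1+a)},\qquad a=2k/d.$$

By the uniform bound in the proof above, this would imply that $I$ equals one minus this ratio. For fixed $l$ and $k$, that quantity is asymptotic to

$$\frac{2k}d\Big(\frac{\Gamma'(l+1)}{\Gamma(l+1)}-\log l\Big),$$

a positive multiple of $1/d$. By Theorem 2(ii), the formula therefore fails in all sufficiently high dimensions, for every choice of strata, and no other dominating procedure attains it. Its derivation treats the set of nearly optimal points as lying in one stratum, although the two sets have comparable measures at the relevant scale.
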